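# The Size of the Uncertainty Set in Semi-supervised Distributionally Robust Optimization on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal size of the uncertainty set in the semi-supervised distributionally robust optimization (SSL-DRO) method of Blanchet and Kang. Their limit theorem treats linear regression with squared Euclidean cost, a smooth density on $\mathbb R^d$, and a total sample size $N$ proportional to the number $n$ of labels. We obtain explicit limit laws for general smooth losses, any power $\rho\ge1$ of any norm, every $N\ge n$, and predictors on a $C^1$ manifold or a union of manifolds. For $\rho>1$ and intrinsic dimension $m$, there is a phase transition at $N\asymp n^{m/2}$. Below it, the rate for linear regression is exact if and only if the errors have a moment of order $(m+\rho)/(\rho-1)$. For heavier, regularly varying errors we find a faster rate and a different limit law.

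## 1 Introduction

We study how large the uncertainty set of SSL-DRO should be, and how the answer depends on the geometry of the predictors and on the amount of unlabeled data.

The method, due to Blanchet and Kang [2], works as follows. We observe labeled pairs $(X_i,Y_i)$, $i\le n$, with empirical measure $P_n$, and unlabeled predictors $X_{n+1},\dots,X_N$ in $\mathbb R^d$. Attaching candidate labels to the predictors gives a finite set $\mathcal X_N$. For a loss $l$ that is convex and differentiable in $\beta$, one solves
$$\min_\beta\ \max_{P\in\mathcal P(\mathcal X_N):\,D_c(P,P_n)\le\delta}E_P[l(X,Y,\beta)].\tag{1}$$
Here $D_c$ is an optimal transport cost. Moving a predictor from $x$ to $x'$ costs $\|x-x'\|^\rho$, and labels cannot be changed.

Let $\beta_*$ minimize the population risk. The optimal size $\delta^*_{N,n}$ is the least $\delta$ such that, with probability at least $1-\alpha$, some $P$ in the uncertainty set has $\beta_*$ as a risk minimizer.

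Theorem 1 of [2] concerns linear regression with squared Euclidean cost, $N=\gamma n$, and a positive smooth density on $\mathbb R^d$. It gives the order $n^{-1}$ for $d\le2$ and $n^{-1/2-3/(2d+2)}$ for $d\ge3$. The authors suggest, without proof, that $d$ can be replaced by the dimension of a manifold carrying the predictors, and that logistic regression and $l_q$ costs behave in the same way.

We prove all three statements and remove the restriction on $N$. For any norm, any $\rho>1$ and intrinsic dimension $m$, our Theorem 1 gives
$$\delta^*_{N,n}\asymp\max\Big\{n^{-\rho/2},\ n^{-1/2}(N\sqrt n)^{-\frac{\rho-1}{m+1}}\Big\},\tag{2}$$
together with the exact constant. The order $n^{-\rho/2}$ of the problem without a support constraint is therefore reached exactly when $N\gtrsim n^{m/2}$.

Theorem 2 identifies the moment condition behind (2). It shows that finite error variance, as assumed in [2], does not determine the order when $d\ge3$. For Gaussian predictors in $\mathbb R^3$ and Student errors with three degrees of freedom, the true order is $n^{-11/12}$ and not $n^{-7/8}$. Theorem 3 treats $\rho=1$.

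Section 2 reviews related results, Section 3 defines the profile function, and Section 4 explains the rates informally. The theorems are in Section 5 and their proofs are in the appendix.

## 2 Related Limit Theorems for Profile Functions

The closest result besides [2] is the sample-out-of-sample theory of Blanchet and Kang [3], from which the theorem of [2] is derived. It allows general estimating equations and a second sample with a different law. It is still confined to squared Euclidean cost, proportional sample sizes and full-dimensional densities, which must be smooth when $d\ge2$. We take the dual representation and the idea of a local Poisson approximation from these two papers.

Without a support constraint, Blanchet, Kang and Murthy [4] obtain limit laws at the scale $n^{-\rho/2}$, and Lin, Blanchet, Glynn and Nguyen [7] give higher-order expansions for quadratic costs. Mass can move freely in these works, so the spacing of the sample plays no role. Frogner, Claici, Chien and Solomon [5] also use unlabeled data in DRO, but they constrain marginals and so obtain a different uncertainty set.

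Our proof uses three further known ideas. Poisson limits on tangent spaces are standard in geometric probability, see Penrose and Yukich [8]. The convexity lemma in Pollard [9] reduces our problem to pointwise convergence. Our variance bound rests on the negative dependence of multinomial counts [6]. Combining them lets us work with densities that are only measurable.

## 3 The Profile Function of SSL-DRO

We first define the statistic whose quantile is $\delta^*_{N,n}$, and then write it as a convex conjugate.

### 3.1 Defining the profile function:

The pairs $\xi_i=(X_i,Y_i)$ are i.i.d., and $X$ has law $\mu$ with support $S$. The unlabeled predictors are i.i.d., independent of the pairs, with law $\nu=v\mu$ for some density $v>0$. The setting of [2] is $v\equiv1$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for the closed balls of the cost norm $\|\cdot\|$.

We cover both constructions of $\mathcal X_N$ in [2]. Let $\mathcal N_i$ index the destinations available to $\xi_i$.

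- In regression, $\mathcal X_N=\{X_j\}_{j\le N}\times\{Y_i\}_{i\le n}$, so $\mathcal N_i=\{1,\dots,N\}$.
- In classification, only unlabeled points receive both labels $\pm1$, so $\mathcal N_i=\{j: j>n\text{ or }Y_j=Y_i\}$. Here we assume $0<P(Y=1\mid X)<1$ a.s.

Let $h(x,y)\in\mathbb R^k$ be an estimating function with $Eh(X,Y)=0$ and finite covariance $\Sigma\ne0$. The robust Wasserstein profile (RWP) function is
$$R_n=\min\Big\{\sum_{i\le n}\sum_{j\in\mathcal N_i}\pi_{ij}\|X_i-X_j\|^\rho:\ \pi\ge0,\ \sum_j\pi_{ij}=\frac1n,\ \sum_{i,j}\pi_{ij}h(X_j,Y_i)=0\Big\},\tag{3}$$
with $\min\emptyset=\infty$. If $h$ is a nonzero multiple of $\nabla_\beta l(\cdot,\cdot,\beta_*)$, the first-order optimality condition shows that $\delta^*_{N,n}$ is the $(1-\alpha)$-quantile of $R_n$.

### 3.2 Passing to the dual:

The plans with the prescribed row sums form a compact polytope. Applying the minimax theorem to the last constraint in (3) gives, whether or not (3) is feasible,
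$$R_n=\sup_{\lambda\in\mathbb R^k}\big\{n^{-1/2}\lambda^TW_n-G_n(\lambda)\big\},\tag{4}$$
where $W_n=-n^{-1/2}\sum_ih(\xi_i)\Rightarrow Z\sim\mathcal N(0,\Sigma)$ and
$$G_n(\lambda)=\frac1n\sum_{i=1}^n\max_{j\in\mathcal N_i}\Big\{\lambda^T[h(X_j,Y_i)-h(X_i,Y_i)]-\|X_j-X_i\|^\rho\Big\}.$$
The function $G_n$ is convex and vanishes at $0$. It is nonnegative because $i\in\mathcal N_i$. We write $\Psi^*(z)=\sup_\zeta\{\zeta^Tz-\Psi(\zeta)\}$ for the conjugate of a function $\Psi$.

## 4 Intuition for the Rates

This section is informal and is not used in the proofs.

The plan in (3) must cancel a sample mean of size $n^{-1/2}$. Suppose it uses moves of length $\varepsilon$. In dimension $m$, only a fraction $\min(1,N\varepsilon^m)$ of the labeled points has a destination that close. So we need $\varepsilon\min(1,N\varepsilon^m)\approx n^{-1/2}$, and the total cost is about $\varepsilon^{\rho-1}n^{-1/2}$. This gives (2).

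In linear regression, the effect of moving a point grows with its residual. If large residuals are frequent enough, it is cheaper to move only those points, each by the typical spacing $N^{-1/m}$. This produces the second rate in Theorem 2.

## 5 The Size of the Uncertainty Set

Let $m$ be the smallest local dimension of $\mu$, as defined in Section A.1. For $\rho>1$ put
$$\rho'=\frac{\rho}{\rho-1},\qquad p=\frac{m+\rho}{\rho-1}.$$

**Theorem 1.** *Let $\rho>1$ and let Assumptions A–E of Section A.1 hold. With the convex function $\Psi$ given in (9) and (10):*

- *When $N/n^{m/2}\to\kappa_m\in(0,\infty]$,*
$$n^{\rho/2}R_n\Rightarrow\Psi^*(Z).$$
- *When $N/n^{m/2}\to0$,*
$$n^{1/2}(N\sqrt n)^{\frac{\rho-1}{m+1}}R_n\Rightarrow\Psi^*(Z),$$
*and $\Psi^*$ is homogeneous of degree $(m+\rho)/(m+1)$.*

*In both cases $0<\Psi^*(Z)<\infty$ a.s. Under the same normalization, $\delta^*_{N,n}$ converges to the $(1-\alpha)$-quantile of $\Psi^*(Z)$.*

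For example, let $\mu=\nu$ have a bounded positive density on a compact connected $C^1$ manifold that lies in no affine hyperplane. The theorem then applies to logistic regression, and to linear regression with independent errors $e$ satisfying $E|e|^{\max(2,p)}<\infty$. Taking $\rho=2$ and $N=\gamma n$ gives the scalings predicted in [2], for every norm.

The theorem also shows that the special role of dimension two in [2, 3] comes from the choice $N\asymp n$. Every $m\ge2$ has a critical regime, at $N\asymp n^{m/2}$. For a mixture of manifolds satisfying the assumptions, the component of lowest dimension sets the rate, however small its weight.

**Theorem 2.** *Consider linear regression $Y=\beta_*^TX+e$ under Assumption F of Section A.1, with $N/n^{m/2}\to0$.*

- *When $E|e|^p<\infty$, the second limit of Theorem 1 holds. When $E|e|^p=\infty$, the same normalized statistic tends to $0$ in probability.*
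- *When $P(|e|>t)$ is regularly varying with index $-\tau$, where $\rho'<\tau<p$, choose $t_n\to\infty$ with $t_nP(|e|>t_n)\sim N^{1/m}n^{-1/2}$. Then, with $\Psi_\tau$ given in (11),*
$$n^{1/2}N^{\frac{\rho-1}{m}}\,t_n\,R_n\Rightarrow\Psi_\tau^*(Z).$$
*The limit is a.s. positive and finite, and the quantiles converge.*

For $\rho=2$, $N=\gamma n$ and $P(|e|>t)\sim ct^{-\tau}$, this gives
$$\delta^*_{N,n}\asymp n^{-\frac12-\frac1m-\frac{m-2}{2m(\tau-1)}},\qquad 2<\tau<m+2.$$
As $\tau$ runs over this interval, the order moves continuously from $n^{-1}$ to $n^{-1/2-3/(2m+2)}$. The example in the Introduction is $m=\tau=3$.

The last result concerns $\rho=1$, the exponent that links DRO to regularized logistic regression. Its limit has the same form as the unconstrained one in [4].

**Theorem 3.** *Let $\rho=1$, let $\mu$ be arbitrary, and let $X'\sim\mu$ be independent of $(X,Y)$. Suppose that*
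$$\mathcal K=\big\{\zeta:\ \zeta^T[h(X',Y)-h(X,Y)]\le\|X'-X\|\ \text{a.s.}\big\}$$
*is bounded. Then $\sqrt n\,R_n\Rightarrow\max_{\zeta\in\mathcal K}\zeta^TZ$ for every sequence $N\ge n$.*

## 6 Conclusions

For $\rho>1$, the optimal uncertainty size depends on the intrinsic dimension through the ratio $N/n^{m/2}$. Below the threshold it also depends on the tails of the errors. The choice of norm affects only the constants. For $\rho=1$, the normalization involves neither the dimension nor $N$.

We have not determined the exact rate at the boundary $\tau=p$ when $E|e|^p=\infty$. We also leave open linear regression with unbounded predictors and $1<\rho<2$.

## References

1. N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
2. J. Blanchet and Y. Kang. Semi-supervised learning based on distributionally robust optimization. arXiv:1702.08848, 2017.
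3. J. Blanchet and Y. Kang. Sample out-of-sample inference based on Wasserstein distance. *Operations Research*, 69:985–1013, 2021. arXiv:1605.01340.
4. J. Blanchet, Y. Kang and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, 56:830–857, 2019.
5. C. Frogner, S. Claici, E. Chien and J. Solomon. Incorporating unlabeled data into distributionally robust learning. *Journal of Machine Learning Research*, 22:1–46, 2021.
6. K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 11:286–295, 1983.
7. S. Lin, J. Blanchet, P. Glynn and V. A. Nguyen. Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.
8. M. D. Penrose and J. E. Yukich. Limit theory for point processes in manifolds. *Annals of Applied Probability*, 23:2161–2211, 2013.
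9. D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7:186–199, 1991.

## A Supplementary Material: Technical Details for Theorems 1–3

Section A.1 lists the assumptions and checks them for the two regression models. Section A.2 gives the limit laws explicitly, and Sections A.3–A.5 contain the proofs.

### A.1 Assumptions of Theorems 1 and 2

**A)** For $\mu$-a.e. $x$ there are a neighborhood $O$ of $x$ and an embedded $C^1$ submanifold through $x$, of dimension $J(x)\ge1$, such that $\mu|_O$ has a density $f$ with respect to the volume measure of that submanifold.

Let $T_x$ be the tangent space, $\Pi_T$ the orthogonal projection onto a subspace $T$, and $m=\operatorname{ess\,inf}J(X)$. Countably many neighborhoods suffice in A, and (17) below shows that $J$, $T$ and $f$ are determined $\mu$-a.e. We abbreviate $J=J(X)$ and $T=T_X$. The assumption covers every density on $\mathbb R^d$ or on a compact $C^1$ manifold, with or without boundary. It also covers finite mixtures of such laws whose supports meet in $\mu$-null sets.

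**B)** The limits $\theta=\lim n/N$ and $\kappa_j=\lim Nn^{-j/2}\in[0,\infty]$, $1\le j\le d$, exist. This always holds along a subsequence.

**C)** There are a constant $K$ and a finite function $L=L(x,y)\ge1$ such that, for a.e. $(x,y)$, the map $h(\cdot,y)$ is differentiable at $x$ and
$$|h(x',y)-h(x,y)|\le L\|x'-x\|+K\|x'-x\|^\rho\qquad\text{for all }x'\in S.$$

**D)** Put $b_\zeta=\nabla_x(\zeta^Th)(X,Y)$. For every $\zeta\ne0$, $P(J=m,\ \Pi_Tb_\zeta\ne0)>0$.

**E)** If $\kappa_m>0$, then $EL^{\rho'}<\infty$. If $\kappa_m=0$, then, with $\bar\mu=\mu+\nu$, the variables
$$U_r=L^{\rho'}r^{-m}\bar\mu\big(B(X,rL^{1/(\rho-1)})\big)$$
converge in mean to an integrable limit as $r\downarrow0$.

By (17), $U_r$ always converges a.s. Dominated convergence therefore gives E whenever $EL^p<\infty$ and
$$\bar\mu(B(x,r))\le Cr^m\quad\text{for all }x,r.\tag{5}$$
Condition (5) holds in the examples after A when the densities of $\mu$ and $\nu$ are bounded. For the two regression models, we will see that D follows from
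$$P(J=m,\ \Pi_T\zeta\ne0)>0\quad\text{for every }\zeta\ne0.\tag{6}$$
This holds for every density on $\mathbb R^d$. It also holds for a positive density on a connected manifold that lies in no affine hyperplane, since otherwise $\zeta^Tx$ would be constant on the manifold.

*Linear regression.* Let $e$ be independent of $X$, with $Ee=0$, $0<Ee^2<\infty$ and $E|X|^2<\infty$. Take $h(x,y)=x(y-\beta_*^Tx)$. With $e=y-\beta_*^Tx$,
$$h(x+u,y)-h(x,y)=eu-(x+u)\beta_*^Tu.\tag{7}$$
So C holds with $L=C(1+|e|+|\beta_*||x|)$ if $\rho\ge2$ or $S$ is bounded. Also $b_\zeta=e\zeta-(\zeta^TX)\beta_*$. Since $e$ is not constant given $X$, (6) implies D.

*Logistic regression.* Let $\sigma(t)=1/(1+\exp(-t))$ and $h(x,y)=yx\,\sigma(-y\beta_*^Tx)$. Then C holds with $K=0$ and $L=C(1+|x|)$. The vector $b_\zeta$ is a nonzero multiple of $\tilde e\zeta-(\zeta^TX)\beta_*$, where $\tilde e=Y/\sigma(Y\beta_*^TX)$ is not constant given $X$. Again (6) implies D.

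In this model $h(x,1)-h(x,-1)=x$. Hence the set $\mathcal K$ of Theorem 3 is bounded if $S$ lies in no affine hyperplane. If $S$ is bounded, $\mathcal K$ contains a neighborhood of $0$, so the limit in Theorem 3 is a.s. positive.

*The setting of [2].* Take linear regression with $\rho=2$, $\nu=\mu$ and any Lebesgue density $f$. If $\kappa_d>0$, then E follows from the second moments. If $\kappa_d=0$, we claim that E holds whenever $E[f(X)|b_\zeta|^{d+2}]<\infty$ for all $\zeta$. Up to a constant, this is the expectation in the limit formula of [2]. Theorem 1 thus covers every case in which that expectation is finite.

To prove the claim, apply Jensen's inequality in $e$ to get $E[f(X)|(\zeta^TX)\beta_*|^{d+2}]<\infty$. The triangle inequality then gives $Ef(X)\,E|e|^{d+2}<\infty$, and hence $E[f(X)L^{d+2}]<\infty$.

For fixed $e$, the function $L$ is $c$-Lipschitz in $x$ for some constant $c$. So $\|x-x'\|\le rL(x)$ implies $L(x)\le L(x')/(1-cr)$ for small $r$. Let $\omega$ be the volume of $B(0,1)$. Using $2f(x)f(x')\le f(x)^2+f(x')^2$ in the double integral for $EU_r$, we obtain
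$$EU_r\le\omega\big(1+(1-cr)^{-d-2}\big)E[f(X)L^{d+2}].$$
Since $U_r\to2\omega f(X)L^{d+2}$ a.s., the lemmas of Fatou and Scheffé give E.

Theorem 2 uses the following assumption.

**F)** The model is the linear regression above, with $\nu=\mu$ and $E|X|^p<\infty$. Conditions A, B, (5) and (6) hold. Either $\rho\ge2$, or $\rho>1$ and $S$ is bounded.

### A.2 Theorems 1 and 2 in Explicit Form

Put $w(x,y)=1$ in regression and $w(x,y)=P(Y=y\mid X=x)$ in classification. The limiting density of available destinations is
$$g=g(x,y)=f(x)\big[\theta\,w(x,y)+(1-\theta)v(x)\big],$$
which is a.s. positive and finite. For $b\in\mathbb R^d$ and a subspace $T$ with its Lebesgue measure, let
$$\phi_b(u)=(b^Tu-\|u\|^\rho)_+,\qquad V(t)=\operatorname{vol}\{u\in T:\phi_b(u)>t\},$$
and define, for $0\le\kappa<\infty$,
$$\psi_\kappa(T,b)=\int_0^\infty\big(1-\exp(-\kappa V(t))\big)dt,\qquad \psi_\infty(T,b)=\max_T\phi_b,\qquad I(T,b)=\int_T\phi_b(u)\,du.\tag{8}$$
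Thus $\psi_\kappa$ is the expected maximum of $\phi_b$ over a Poisson process of intensity $\kappa$ on $T$. All three functions are finite, convex and even in $b$. The functions in the theorems are as follows.

- In Theorem 1, when $\kappa_m>0$,
$$\Psi(\zeta)=E\big[\psi_{\kappa_Jg}(T,b_\zeta)\big].\tag{9}$$
- In Theorem 1, when $\kappa_m=0$,
$$\Psi(\zeta)=E\big[\mathbf 1\{J=m\}\,g\,I(T,b_\zeta)\big].\tag{10}$$
- In Theorem 2,
$$\Psi_\tau(\zeta)=E\Big[\mathbf 1\{J=m\}\int_0^\infty\psi_{f(X)}(T,s\zeta)\,\tau s^{-\tau-1}ds\Big].\tag{11}$$

If $\dim T=j$, the substitution $u\mapsto s^{1/(\rho-1)}u$ gives, for $s>0$,
$$\psi_\kappa(T,sb)=s^{\rho'}\psi_{\kappa s^{j/(\rho-1)}}(T,b),\qquad I(T,sb)=s^{\frac{j+\rho}{\rho-1}}I(T,b).\tag{12}$$
So (10) is homogeneous of degree $p$, and its conjugate is homogeneous of degree $p/(p-1)=(m+\rho)/(m+1)$. The function (11) is homogeneous of degree $\tau$.

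For the squared Euclidean cost, put $t_0=|\Pi_Tb|^2/4$ and let $\omega_j$ be the volume of the unit $j$-ball. Completing the square gives
$$\psi_\kappa=\int_0^{t_0}\big(1-\exp(-\kappa\omega_js^{j/2})\big)ds,\qquad\psi_\infty=t_0,\qquad I=\frac{2\omega_j}{j+2}\,t_0^{\,j/2+1}.$$
In particular, if $\kappa_J=\infty$ a.s., the limit is $Z^T\big(E[D_xh\,\Pi_T\,D_xh^T]\big)^{-1}Z$.

In linear regression the covariance of $Z$ is $Ee^2\,E[XX^T]$. This agrees with [3] and replaces the matrix $E[V_1]$ printed in [2].

### A.3 Proof of Theorem 1

**Step 1 (reduction to pointwise convergence).** Let $\Psi_n$ be random finite convex functions on $\mathbb R^k$ with $\Psi_n(0)=0$. Suppose they converge in probability, at each point, to a finite deterministic $\Psi$ satisfying
$$\Psi(\zeta)>0\quad(\zeta\ne0),\qquad\Psi(s\zeta)\ge s^{\rho'}\Psi(\zeta)\quad(s\ge1).\tag{13}$$
We claim that $\Psi_n^*(W_n)\Rightarrow\Psi^*(Z)$, that the limit is a.s. positive and finite, and that the quantiles converge.

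The convexity lemma [9] states that such a limit $\Psi$ is convex and that the convergence in probability is uniform on compact sets. Given $A>0$, use (13) to choose $B$ with $\Psi\ge(A+1)B$ on $\{|\zeta|=B\}$. With probability tending to one, $\Psi_n\ge AB$ on this sphere. Convexity then gives $\Psi_n(\zeta)\ge A|\zeta|$ outside it, and the same holds for $\Psi$.

For $|z|\le A$, both conjugates are therefore suprema over $|\zeta|\le B$. It follows that $\sup_{|z|\le A}|\Psi_n^*(z)-\Psi^*(z)|\to0$ in probability. The function $\Psi^*$ is finite and convex, hence continuous. Since $W_n\Rightarrow Z$, we get $\Psi_n^*(W_n)\Rightarrow\Psi^*(Z)$.

By (13), $\Psi(\zeta)=O(|\zeta|^{\rho'})$ near $0$, so $\Psi^*(z)>0$ for $z\ne0$. By convexity, $\Psi^*$ increases strictly from $0$ to $\infty$ along every ray. Conditioning on the direction of $Z$ shows that the distribution function of $\Psi^*(Z)$ is continuous, and strictly increasing on $[0,\infty)$. This proves the claim.

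The functions (9) and (10) satisfy (13). Positivity follows from D, because $\phi_b$ is positive on a nonempty open subset of $T$ when $\Pi_Tb\ne0$. The growth bound follows from (12), because $\psi_\kappa$ increases with $\kappa$.

**Step 2 (rescaling).** For $\varepsilon>0$, $\xi=(x,y)$ and $x+\varepsilon u\in S$, set
$$\varphi_{\varepsilon,\zeta}(\xi,u)=\Big(\varepsilon^{-1}\zeta^T[h(x+\varepsilon u,y)-h(x,y)]-\|u\|^\rho\Big)_+,\qquad M_i=\max_{j\in\mathcal N_i}\varphi_{\varepsilon,\zeta}\Big(\xi_i,\frac{X_j-X_i}\varepsilon\Big).$$
Each $M_i$ is convex in $\zeta$, and $G_n(\varepsilon^{\rho-1}\zeta)=\varepsilon^\rho n^{-1}\sum_iM_i$. For a sequence $\varepsilon=\varepsilon_n\to0$, put $a_n=1/(\sqrt n\,\varepsilon_n)$. Then (4) becomes
$$\sqrt n\,\varepsilon_n^{1-\rho}R_n=\Psi_n^*(W_n),\qquad\Psi_n(\zeta)=\frac1{na_n}\sum_{i=1}^nM_i.\tag{14}$$

Once $K|\zeta|\varepsilon^{\rho-1}\le1/2$, Assumption C gives $\varphi_{\varepsilon,\zeta}\le(|\zeta|L\|u\|-\|u\|^\rho/2)_+$. Hence
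$$\varphi_{\varepsilon,\zeta}(\xi,u)\le(2|\zeta|L)^{\rho'}\,\mathbf 1\big\{\|u\|\le(2|\zeta|L)^{1/(\rho-1)}\big\}.\tag{15}$$
The index $j=1$ contributes $0$ to $M_1$. A union bound over the other indices gives
$$E[M_1\mid\xi_1]\le(2|\zeta|L)^{\rho'}\min\Big\{1,\ N\bar\mu\Big(B\big(X_1,\varepsilon(2|\zeta|L)^{1/(\rho-1)}\big)\Big)\Big\}.\tag{16}$$
By (15) and differentiability, for a.e. $\xi$ we have $\varphi_{\varepsilon,\zeta}(\xi,\cdot)-\phi_{b_\zeta}\to0$ uniformly on $(S-x)/\varepsilon$ as $\varepsilon\to0$.

**Step 3 (the local limit).** Near $\mu$-a.e. $x$, the set $S$ lies in a $C^1$ graph over $T_x$ whose derivative vanishes at $x$. Thus $\operatorname{dist}(x'-x,T_x)=o(|x'-x|)$ for $x'\in S$. For a $\mu$-integrable $a\ge0$, Lebesgue's differentiation theorem on the manifold gives, for $\mu$-a.e. $x$,
$$\varepsilon^{-J(x)}\int\chi\Big(\frac{x'-x}\varepsilon\Big)a(x')\,\mu(dx')\to a(x)f(x)\int_{T_x}\chi(u)\,du\qquad\text{for all }\chi\in C_c(\mathbb R^d).\tag{17}$$

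Condition on $\xi_1=(x,y)$, where these properties hold at $x$ for $a=v$ and $a=w(\cdot,y)$, and $0<g<\infty$. There are at most two functions $w(\cdot,y)$, so this excludes only a null set. In regression, neither $\mathcal N_1$ nor $g$ involves $y$.

Let $\chi_n\ge0$ be functions on $(S-x)/\varepsilon_n$ that vanish outside a fixed ball and satisfy $\sup|\chi_n-\phi_b|\to0$. Let $M$ be the maximum of $\chi_n((X_j-x)/\varepsilon_n)$ over $j\in\mathcal N_1\setminus\{1\}$, with $\max\emptyset=0$. We claim that
$$\begin{aligned}EM&\to\psi_{\kappa g}(T_x,b)&&\text{if }N\varepsilon_n^{J}\to\kappa\in[0,\infty],\\ EM/(N\varepsilon_n^{J})&\to g\,I(T_x,b)&&\text{if }N\varepsilon_n^{J}\to0.\end{aligned}\tag{18}$$

For $t>0$, let $p_{nj}(t)$ be the probability that $j\in\mathcal N_1$ and $\chi_n((X_j-x)/\varepsilon_n)>t$. Put $s_n(t)=\sum_{j\ge2}p_{nj}(t)$. By independence,
$$P(M>t)=1-\prod_{j\ge2}(1-p_{nj}(t)),$$
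and $\max_jp_{nj}(t)\to0$.

Fix $0<\eta<t$. For large $n$, within $(S-x)/\varepsilon_n$, the set $\{\chi_n>t\}$ lies between the open set $\{\phi_b>t+\eta\}$ and the compact set $\{\phi_b\ge t-\eta\}$. Apply (17) and the portmanteau theorem to the $n-1$ labeled and the $N-n$ unlabeled points, and let $\eta\downarrow0$. This gives
$$s_n(t)/(N\varepsilon_n^J)\to gV(t)$$
at every continuity point of $V$, hence for a.e. $t$. For large $n$, both this ratio and $M$ are bounded by a constant independent of $n$ and $t$. There are three cases.

- If $\kappa<\infty$, then $P(M>t)\to1-\exp(-\kappa gV(t))$ for a.e. $t$. Integrating in $t$ gives the first line of (18).
- If $\kappa=\infty$, then $P(M>t)\ge1-\exp(-s_n(t))\to1$ for a.e. $t<\max_{T_x}\phi_b$. The distance estimate above gives $\limsup_n\sup\chi_n\le\max_{T_x}\phi_b$. The first line follows again.
- If $\kappa=0$, use $s_n-s_n^2/2\le P(M>t)\le s_n$ and $\int_0^\infty V(t)\,dt=I(T_x,b)$. Dominated convergence gives the second line.

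**Step 4 (a variance bound).** Let $A$ be a set of pairs. Suppose that for $\xi\in A$ the function $\varphi_{\varepsilon,\zeta}(\xi,u)$ is at most $c_0$ and vanishes when $\varepsilon\|u\|>r$. Put $\tilde M_i=M_i\mathbf 1\{\xi_i\in A\}$. We claim that
$$\operatorname{Var}\Big(\frac1n\sum_i\tilde M_i\Big)\le\frac{c_0E\tilde M_1}n+c_0^2\,P\big(\xi_1,\xi_2\in A,\ \|X_1-X_2\|\le2r\big).\tag{19}$$

For $i=1,2$, define $M_i'\le\tilde M_i$ by keeping only the destinations $j\ge3$. Condition on $\xi_1,\xi_2$ with $\|X_1-X_2\|>2r$. Then $\tilde M_i=M_i'$, and no destination gives a positive value for both points.

For $t_1,t_2>0$, let $p_{ij}$ be the conditional probability that destination $j$ makes $M_i'$ exceed $t_i$. Conditionally,
$$P(M_1'\le t_1,\,M_2'\le t_2)=\prod_{j\ge3}(1-p_{1j}-p_{2j})\le\prod_{j\ge3}(1-p_{1j})\prod_{j\ge3}(1-p_{2j}).$$
The complementary events are therefore negatively correlated too. Integrating over $t_1,t_2$ gives
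$$E[M_1'M_2'\mid\xi_1,\xi_2]\le E[M_1'\mid\xi_1]\,E[M_2'\mid\xi_2].$$
Since $\xi_1$ and $\xi_2$ are independent, $E[\tilde M_1\tilde M_2;\|X_1-X_2\|>2r]\le(E\tilde M_1)^2$. So $\operatorname{Cov}(\tilde M_1,\tilde M_2)$ is at most the last term of (19). Exchangeability and $E\tilde M_1^2\le c_0E\tilde M_1$ complete the proof of (19).

**Step 5 (the case $\kappa_m>0$).** Take $\varepsilon_n=n^{-1/2}$, so that $a_n=1$ and $N\varepsilon_n^J\to\kappa_J$. Fix $\zeta\ne0$ and let $\Phi$ be the integrand of (9). By Steps 2 and 3,
$$a_n^{-1}E[M_1\mid\xi_1]\to\Phi(\xi_1)\quad\text{a.s.}\tag{20}$$
By (16) and E, the convergence also holds in mean. In particular $\Psi(\zeta)=E\Phi<\infty$.

For $\Lambda\ge1$, define the truncations
$$\Psi_{n}^{\Lambda}(\zeta)=\frac1{na_n}\sum_iM_i\mathbf 1\{L(\xi_i)\le\Lambda\},\qquad\Psi^\Lambda(\zeta)=E[\Phi;L\le\Lambda].$$
Then $E\Psi_n^\Lambda(\zeta)\to\Psi^\Lambda(\zeta)$. By (15), we may apply (19) with $A=\{L\le\Lambda\}$, a constant $c_0$, and $r$ a constant multiple of $\varepsilon_n$. Since $\mu$ has no atoms, the variance tends to $0$. Hence $\Psi_n^\Lambda(\zeta)\to\Psi^\Lambda(\zeta)$ in probability.

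Moreover, $E|\Psi_n(\zeta)-\Psi_n^\Lambda(\zeta)|\to E[\Phi;L>\Lambda]$, which tends to $0$ as $\Lambda\to\infty$. So $\Psi_n(\zeta)\to\Psi(\zeta)$ in probability. Step 1 and (14) finish this case.

**Step 6 (the case $\kappa_m=0$).** Take $\varepsilon_n=(N\sqrt n)^{-1/(m+1)}$. Then
$$a_n=N\varepsilon_n^m=(Nn^{-m/2})^{1/(m+1)}\to0,\qquad na_n=\sqrt n/\varepsilon_n\to\infty.$$
Now let $\Phi$ be the integrand of (10), and define the truncations as before. Since $N\varepsilon_n^J/a_n\to\mathbf 1\{J=m\}$, the second line of (18) gives (20).

By (16), the left side of (20) is at most $(2|\zeta|)^pU_{c\varepsilon_n}$, where $c=(2|\zeta|)^{1/(\rho-1)}$. By E, these bounds are uniformly integrable for large $n$. So (20) again holds in mean.

Because $L\ge1$, the probability in (19) is at most
$$(2r)^mE[U_{2r};L\le\Lambda]=O(\varepsilon_n^m)=O(a_n/N).$$
Therefore
$$\operatorname{Var}\Psi_n^\Lambda(\zeta)=O\Big(\frac1{na_n}+\frac1{Na_n}\Big)\to0.$$
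Thus $\Psi_n^\Lambda(\zeta)\to\Psi^\Lambda(\zeta)$ in probability. We remove the truncation as in Step 5, and conclude by Step 1 and (14). ∎

### A.4 Proof of Theorem 2

Under F we have $g=f$, and (5) implies that $f$ is bounded on $\{J=m\}$.

**Step 1 (the moment condition).** If $E|e|^p<\infty$, then $EL^p<\infty$ and Theorem 1 applies.

Suppose $E|e|^p=\infty$, and use the notation of Step 6 above. By (5), $U_r\mathbf 1\{L\le\Lambda\}$ is bounded uniformly in $r$. So the argument of that step still gives $\Psi_n^\Lambda(\zeta)\to\Psi^\Lambda(\zeta)$ in probability, for each $\Lambda$.

The functions $\Psi^\Lambda$ are finite, convex and homogeneous of degree $p$, and they increase to (10) as $\Lambda\to\infty$. For $\dim T=m$, (12) gives $I(T,b)\ge c_T|\Pi_Tb|^p$ with $c_T>0$. Together with (6) and the independence of $e$ and $X$, this shows that (10) is infinite at every $\zeta\ne0$.

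Given $A>0$, compactness of the unit sphere now yields a $\Lambda$ with $\Psi^\Lambda(\zeta)\ge A|\zeta|^p$ for all $\zeta$. By Step 1 of Section A.3,
$$0\le\Psi_n^*(W_n)\le(\Psi_n^\Lambda)^*(W_n)\Rightarrow(\Psi^\Lambda)^*(Z)\le A^{-1/(p-1)}|Z|^{p/(p-1)}.$$
Letting $A\to\infty$ proves the first assertion.

**Step 2 (rescaling for regularly varying errors).** Write $\bar F(t)=P(|e|>t)$. The sequence $t_n$ exists because $t\bar F(t)$ is regularly varying with negative index and $N^{1/m}n^{-1/2}\to0$. Put
$$\varepsilon_n=N^{-1/m},\qquad q_n=N^{1/m}n^{-1/2}/t_n\sim\bar F(t_n),$$
and define $M_i$ using $\varphi_{\varepsilon_n,\zeta/t_n}$. By (4),
$$n^{1/2}N^{\frac{\rho-1}m}t_nR_n=\Psi_n^*(W_n),\qquad\Psi_n(\zeta)=\frac1{nq_n}\sum_iM_i.$$
We have $(nq_n)(t_n^2q_n)=N^{2/m}\to\infty$, while $t_n^2q_n$ is bounded because $Ee^2<\infty$. Hence $nq_n\to\infty$.

Fix $\zeta\ne0$ and let $H(s)=\min(s^{\rho'},s^p)$. Since $\psi_\kappa\le\min(\psi_\infty,\kappa I)$, we have $\psi_{f(X)}(T,s\zeta)\le CH(s)$ on $\{J=m\}$. As $\rho'<\tau<p$, the function $\Psi_\tau$ is finite. It satisfies (13) by (6) and homogeneity. It remains to show that $\Psi_n(\zeta)\to\Psi_\tau(\zeta)$ in probability.

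**Step 3 (truncation).** Let $Q_n(x,s)=E[M_1\mid X_1=x,\ e_1=t_ns]$. By (5) and (16),
$$Q_n(x,s)\le CH(L/t_n)\le C'H(|s|)+C't_n^{-p}(1+|x|)^p.\tag{21}$$
Karamata's theorem [1] gives, as $t\to\infty$,
$$E[|e|^p;|e|\le t]\sim\frac{\tau\, t^p\bar F(t)}{p-\tau},\qquad E[|e|^{\rho'};|e|>t]\sim\frac{\tau\, t^{\rho'}\bar F(t)}{\tau-\rho'}.$$
In particular, $EH(|e|/t_n)=O(q_n)$. Also $t_n^{-p}=o(q_n)$, because $\tau<p$.

For $0<\eta<1$, put $A_n=\{\eta<|e|/t_n\le1/\eta,\ |X|\le t_n\}$. Combining these estimates with (21), the independence of $e$ and $X$, and $E|X|^p<\infty$, we get
$$\limsup_n\ q_n^{-1}E[M_1;\xi_1\notin A_n]\le C\big(\eta^{p-\tau}+\eta^{\tau-\rho'}\big).\tag{22}$$

**Step 4 (the main term).** Fix $x$ as in Step 3 of Section A.3, and let $e=t_ns_n$ with $s_n\to s$. By (7),
$$\varphi_{\varepsilon_n,\zeta/t_n}(\xi,u)=\Big(s_n\zeta^Tu-t_n^{-1}\zeta^T(x+\varepsilon_nu)\,\beta_*^Tu-\|u\|^\rho\Big)_+.$$
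These functions vanish outside a fixed ball by (15), and they converge uniformly to $\phi_{s\zeta}$. Since $N\varepsilon_n^J\to\mathbf 1\{J=m\}$, (18) gives
$$Q_n(x,s_n)\to\mathbf 1\{J(x)=m\}\,\psi_{f(x)}(T_x,s\zeta).$$
This holds for every convergent sequence $s_n$, so the convergence is uniform on compact sets of $s$. The limit is continuous and even in $s$.

By regular variation, the measures $q_n^{-1}P(|e|/t_n\in ds)$, restricted to $(\eta,1/\eta]$, converge weakly to $\tau s^{-\tau-1}ds$ on that interval. On $A_n$ the ratio $L/t_n$ is bounded, and hence so is $Q_n$. Bounded convergence in $x$ yields
$$q_n^{-1}E[M_1;\xi_1\in A_n]\to E\Big[\mathbf 1\{J=m\}\int_\eta^{1/\eta}\psi_{f(X)}(T,s\zeta)\,\tau s^{-\tau-1}ds\Big].\tag{23}$$

Apply (19) with $A=A_n$, a constant $c_0$ and $r=O(\varepsilon_n)$. By (5) and the independence of errors and predictors, the probability in (19) is $O(q_n^2/N)$. So $(nq_n)^{-1}\sum_iM_i\mathbf 1\{\xi_i\in A_n\}$ has variance $O(1/(nq_n)+1/N)\to0$, and it converges in probability to the right side of (23).

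Letting $\eta\downarrow0$ and using (22) gives $\Psi_n(\zeta)\to\Psi_\tau(\zeta)$ in probability. Step 1 of Section A.3 completes the proof. ∎

### A.5 Proof of Theorem 3

By (4), $\sqrt nR_n$ is the supremum of the concave function $\zeta\mapsto\zeta^TW_n-\sqrt n\,G_n(\zeta)$. The set $\mathcal K$ is compact and convex, and it contains $0$. Since $\nu\ll\mu$, almost surely $G_n$ vanishes on a countable dense subset of $\mathcal K$, and hence on all of $\mathcal K$.

Pairing consecutive labeled points gives the lower bound
$$G_n(\zeta)\ge\frac1n\sum_{i\le n/2}\mathbf 1\{2i\in\mathcal N_{2i-1}\}\min\Big\{1,\big(\zeta^T[h(X_{2i},Y_{2i-1})-h(\xi_{2i-1})]-\|X_{2i}-X_{2i-1}\|\big)_+\Big\}.$$
The summands are i.i.d., bounded and continuous in $\zeta$. By the uniform law of large numbers, the right side converges uniformly on compact sets to a continuous function. That function is positive outside $\mathcal K$, because $P(2\in\mathcal N_1\mid\xi_1,X_2)>0$ a.s.

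Fix $\eta>0$. With probability tending to one, $G_n$ exceeds a positive constant on the compact set $\{\zeta:\operatorname{dist}(\zeta,\mathcal K)=\eta\}$. Since $W_n$ is tight, the concave objective is negative on this set with probability tending to one. It vanishes at $0$, so it is then also negative wherever $\operatorname{dist}(\zeta,\mathcal K)>\eta$. On this event,
$$\max_{\zeta\in\mathcal K}\zeta^TW_n\le\sqrt n\,R_n\le\max_{\zeta\in\mathcal K}\zeta^TW_n+\eta|W_n|.$$
Since $\eta$ is arbitrary and $W_n\Rightarrow Z$, the theorem follows. ∎
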